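# A Friction Law for Reference-Governed Safe Gradient Flow near a Single Active Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where a safe gradient flow filtered through Lyapunov-based dynamic safety margins (DSMs) can come to rest. The equilibria of this governor are the KKT points, but its trajectories can converge elsewhere, because the margin acts on the constraint boundary like dry friction. For smooth nonlinear agents with strict tracking Lyapunov functions, we construct an explicit cone at each boundary point with one active constraint. With linear barrier rates, the point traps all nearby strictly admissible trajectories if the cost gradient lies in the interior of the cone. It is unstable if the gradient lies outside the cone. No governor gain enters the cone. In output dimension at least two, an optimum at such a point with nonzero cost gradient is therefore never attractive. Under convexity and small-gain assumptions and with agreed references, an integral test identifies exactly which nonlinear barrier rates restore convergence to it, and all of them make the error non-integrable. For linear rates, the law extends to identical agents sharing a constraint and a reference, and to energy-based PD tracking.

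## 1. Introduction

Feedback optimization steers a plant to the solution of a steady-state optimization problem. For a static problem, the safe gradient flow [2] filters the gradient through control barrier function (CBF) constraints and has the KKT points as its equilibria. Dynamic plants are harder when the optimum lies on the boundary of the safe set. The high-order CBF design of [3] is proved to stabilize optima in the interior of the state constraints. On the boundary it can have spurious equilibria, and it is regularized at a small loss of optimality.

Reference governors offer another route. They move the reference of a pre-stabilized plant while keeping a DSM nonnegative [4, 5], and DSMs are CBFs for the augmented system [6]. Convergence of a CBF-based governor to interior targets is proved in [7] for a nondegenerate, smoothed barrier. Shangguan, Xiao, Yang and Guan [1] combine exact DSMs with a distributed safe gradient flow. They prove that its regulated equilibria are the KKT points, including those on the boundary, and report simulations that reach a boundary optimum.

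This leaves a question that equilibrium analysis cannot settle: can the governor stop at a point that is not an equilibrium? A nonnegative DSM bounds the plant's speed, in every direction, by a multiple of its clearance from the boundary. If descent uses up the clearance exponentially fast, the plant can travel only a bounded distance along the boundary. The governor can also move inward to gain speed, so the outcome depends on which choice its quadratic program (QP) makes.

We show that the outcome follows a Coulomb-type law. Convergence to non-KKT points is classical for feasible-direction methods, where it is called jamming [8], and dry friction added deliberately to a gradient method stops it at approximate critical points [9]. Here the friction is created by the safety certificate. To our knowledge, it has not been identified before.

The contributions are as follows.

- At boundary points with one active constraint, we construct a gain-independent cone that separates trapping from instability under linear barrier rates. Only gradients on the surface of the cone are left undecided. Neither convexity nor a small-gain condition is needed.
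- For convex problems with small gain and agreed references, we give a necessary and sufficient condition on the barrier rates for global convergence to an optimum at such a point, when the cost gradient there is nonzero and the output dimension is at least two.
- For linear rates, we extend the law to constraints shared by identical agents with a common reference and to energy Lyapunov functions. In the example of [1], with agreed references, about 80% of the optimal face traps under one set of tracking gains, and the whole open face traps under the other.

**Notation.** We write $\|x\|_P^2=x^\top Px$ and $\bar a=a/|a|$. The letters $c,K$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$.

## 2. Reference-Governed Agreement near a Constraint Boundary

Consider $N$ pre-stabilized agents
$$\dot\chi_i=F_i(\chi_i,g_i),\qquad y_i=h_i(\chi_i)\in\mathbb R^p,\qquad \dot g_i=\rho_i .$$
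The rest maps $\chi_i^\star$ satisfy $F_i(\chi_i^\star(g),g)=0$ and $h_i(\chi_i^\star(g))=g$. The tracking errors are $\xi_i=\chi_i-\chi_i^\star(g_i)$. The aim is to minimize $C=\sum_i c_i$ over $\mathcal S=\{r:\eta_{ik}(r)\ge0\ \forall i,k\}$, with finitely many constraints.

Given tracking Lyapunov functions $V_i(\chi_i,g_i)$, define
$$W_i=-\nabla_{\chi_i}V_i^\top F_i,\qquad \Gamma_{ik}(g)=\inf\{V_i(\chi,g):\eta_{ik}(h_i(\chi))=0\},\qquad M_{ik}=\Gamma_{ik}-V_i .$$
The governor of [1] chooses the $\rho_i$ to minimize $\frac12\sum_i|\rho_i+k_g\nabla c_i(y_i)|^2$ subject to
$$
\begin{aligned}
&\rho_i-\rho_j+\alpha_c(g_i-g_j)=0,\\
&\nabla\eta_{ik}(g_i)^\top\rho_i+\alpha_\eta(\eta_{ik}(g_i))\ge0,\\
&\nabla_{g_i}M_{ik}^\top\rho_i+W_i+\alpha_S(M_{ik})\ge0,
\end{aligned}\tag{1}
$$
where $k_g,\alpha_c>0$. On a strongly connected, weight-balanced graph, the first line is equivalent to the Laplacian constraint of [1]. The barrier rates $\alpha_\eta,\alpha_S$ are linear in [1]. We allow any locally Lipschitz class-$\mathcal K$ functions and set
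$$J=\int_0^1\Big(\frac{x}{\alpha_\eta(x)}+\frac{\sqrt x}{\alpha_S(x)}\Big)\,dx .$$
Linear rates give $J<\infty$.

**Assumption 1 (Tracking layer).** The maps $F_i,h_i,\chi_i^\star,V_i,c_i,\eta_{ik}$ are smooth, the thresholds $\Gamma_{ik}$ are finite and $C^1$, and $\nabla\eta_{ik}\ne0$ wherever $\eta_{ik}=0$. Each $V_i$ lies between two class-$\mathcal K$ functions of $|\xi_i|$. Moreover, $W_i\ge0$, and $W_i\ge c|\xi_i|^2$ near each rest state.

The last bound is the strictness condition of [1, Section 6.3].

Let $z=(\chi_i,g_i)_{i=1}^N$. Let $\mathcal X$ be the open set of *strictly admissible* states, where all $\eta_{ik}(g_i)$ and $M_{ik}$ are positive. Let $z_r$ be the state with $g_i=r$ and $\xi_i=0$ for all $i$.

A point $b\in\mathcal S$ is *simple* if exactly one $\eta_{ik}$ vanishes there. We distinguish two behaviors at a boundary point $b$.

- The point *traps* if, for every neighborhood $B$ of $z_b$, all maximal solutions starting in $\mathcal X$ close enough to $z_b$ remain in $B$ for all $t\ge0$ and converge to some $z_{b'}$ with $b'\in\partial\mathcal S$.
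- The point *slips* if there is a neighborhood $B$ of $z_b$, and there are states in $\mathcal X$ arbitrarily close to $z_b$, from which every maximal solution leaves $B$.

**Problem 1.** Determine which simple points trap, and which tunings of (1) give convergence to an optimum at such a point.

## 3. The Friction Cone of a Safety Margin

This section reduces (1) near a simple point $b$ and constructs the function that decides between the two behaviors. Estimates are uniform over the states of $\mathcal X$ in a neighborhood of $z_b$, which we shrink finitely many times.

### 3.1 Local form of the governor

Let agent 1 own the constraint $\eta$ that vanishes at $b$. We drop its index and write $\eta$ for $\eta(g)$. Evaluated at $(\chi^\star(g),g)$, let
$$A=\partial_\chi F,\qquad P=\partial^2_\chi V,\qquad Q=-\tfrac12(PA+A^\top P),$$
$$\Pi=D\chi^\star,\qquad H=Dh,\qquad n=\nabla\eta(g),\qquad \gamma^2=n^\top HP^{-1}H^\top n .$$
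Assumption 1 gives $P\succeq0$ and $Q\succ0$. Hence $P\succ0$ and $A$ is Hurwitz, and the same holds for every agent. Also $H\Pi=I$, so $\gamma>0$. All these quantities are smooth in $g$.

**Lemma 1 (Boundary expansion).** *Let $m=\eta n/\gamma^2+\Pi^\top P\xi$. Then $\xi=O(\eta)$, $\dot y=O(\eta)$, and*
$$M=\tfrac12\big(\eta^2/\gamma^2-\|\xi\|_P^2\big)+O(\eta^3),\qquad \nabla_gM=m+O(\eta^2),$$
$$W=\xi^\top Q\xi+O(\eta^3),\qquad \dot\xi=A\xi-\Pi\rho+O(\eta^2).$$

*Proof.* Since $H^\top n\neq0$, the surface $\eta\circ h=0$ passes within $O(|\eta|)$ of $\chi^\star(g)$. Thus $\Gamma=O(\eta^2)$, and the lower bound on $V$ shows that the infimum is attained near $\chi^\star(b)$.

The Lagrange system $\nabla_\chi V=\nu\nabla(\eta\circ h)$, $\eta\circ h=0$ has a nonsingular Jacobian in $(\chi,\nu)$ at $(\chi^\star(b),0)$, because $P\succ0$ and $H^\top n\ne0$. The minimizer is therefore smooth in $g$ and equals $\chi^\star(g)-\eta P^{-1}H^\top n/\gamma^2+O(\eta^2)$. Hence $\Gamma-\eta^2/(2\gamma^2)$ is smooth and $O(|\eta|^3)$. Using $\eta$ as a coordinate, its gradient is $O(\eta^2)$.

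Finally, $V<\Gamma$ gives $\xi=O(\eta)$. The remaining formulas are Taylor expansions of $V$ and $F$ in $\xi$. ∎

Eliminating $\rho_j=\rho-\alpha_c(g_j-g)$ shows that $\rho$ minimizes $\frac12|\rho|^2+\hat d^\top\rho$ subject to the inequality rows of (1). The vector $\hat d$ and its value $d$ at rest are
$$\hat d=\frac1N\sum_j\big(k_g\nabla c_j(y_j)-\alpha_c(g_j-g)\big),\qquad d=\frac{k_g}{N}\nabla C(g).$$
Apart from the two rows belonging to $\eta$, every row is strict at $z=z_b$, $\rho=0$. Near $z_b$, those other rows hold for all trial velocities of size $O(\eta)$.

In particular, $\rho=0$ is strictly feasible. The minimizer is thus continuous in $z$ and bounded by $|\hat d|$, and $C^1$ solutions exist by Peano's theorem. Since the rates are Lipschitz, no $\eta_{ik}$ or $M_{ik}$ vanishes in finite time. Solutions therefore continue for as long as they stay near $z_b$. Uniqueness will not be needed.

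### 3.2 Cruising along the boundary

A constant tangential reference velocity $u$ produces the steady error $\zeta=A^{-1}\Pi u$. Every $a\in\mathbb R^p$ has a unique decomposition, linear in $a$,
$$a=s(a)\,n+\Pi^\top P\zeta(a),\qquad \zeta(a)=A^{-1}\Pi u(a),\qquad n^\top u(a)=0. \tag{2}$$
Indeed, multiplying the right side by $u^\top$ gives $-\zeta^\top Q\zeta$, which is negative for $u\neq0$. So the map $(s,u)\mapsto a$ is injective, and hence bijective.

Define the **friction cone**, with coefficients evaluated at $b$, by
$$\mathcal F(b)=\{a\in\mathbb R^p:\ \|\zeta(a)\|_P\le\gamma\,s(a)\}. \tag{3}$$
It is a closed convex cone with $n$ in its interior, and $s>0$ on $\mathcal F(b)\setminus\{0\}$. By Lemma 1, it consists of the leading-order DSM gradients of all admissible steady motions along the boundary.

Let $Y=\xi-\zeta(m)$, which measures the deviation from such a motion. Define a trial velocity $\rho^0=O(\eta)$ by
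$$a^\top\rho^0=\zeta(a)^\top PA\xi\qquad\text{for all }a\in\mathbb R^p. \tag{4}$$

**Lemma 2 (Tangential trial velocity).**

*(i) We have $n^\top\rho^0=0$ and $m^\top\rho^0+\xi^\top Q\xi=Y^\top QY$.*

*(ii) Suppose that along a sequence in $\mathcal X$ converging to $z_b$ we have $Y/\eta\to0$ and $m/\eta\to a$. Then $a\in\mathcal F(b)\setminus\{0\}$. If also $M/\eta^2\to0$, then $a\in\partial\mathcal F(b)$.*

*Proof.* Since $\zeta(n)=0$, (4) gives $n^\top\rho^0=0$. Comparing the definition of $m$ with (2) gives
$$\Pi^\top PY=\tau n,\qquad \tau=s(m)-\eta/\gamma^2. \tag{5}$$
Hence $Y^\top PA\zeta(m)=Y^\top P\Pi u(m)=0$, and
$$m^\top\rho^0+\xi^\top Q\xi=(\zeta(m)-\xi)^\top PA\xi=-Y^\top PA\,(Y+\zeta(m))=Y^\top QY .$$

For (ii), (5) gives $s(a)=\gamma^{-2}$, and $\xi/\eta\to\zeta(a)$. By Lemma 1, the positive numbers $2M/\eta^2$ converge to $\gamma^2s(a)^2-\|\zeta(a)\|_P^2$. ∎

Call a vector $w=O(\eta)$ *admissible* if $\rho^0+w$ is feasible. By Lemmas 1 and 2, the two rows to check are
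$$n^\top w+\alpha_\eta(\eta)\ge0,\qquad Y^\top QY+m^\top w+\alpha_S(M)+O(\eta^3)\ge0. \tag{6}$$

### 3.3 A dissipation inequality

The key function is linear in the clearance and the tracking error:
$$U=s(d)\,\eta-\zeta(d)^\top P\xi .$$
Let $e$ stack the vectors $\chi_j-\chi_j^\star(y)$ and $g_j-g$ for $j\ne1$. Measuring the other agents against the slowly moving output $y=y_1$ avoids a small-gain condition.

**Lemma 3 (Dissipation).** *There is a quadratic form $E\asymp|e|^2$ such that, along solutions and for every admissible $w$,*
$$\dot E\le-cE+K\eta^2,\qquad \dot U\le d^\top w+K(\eta^2+E).$$
*Consequently, for a large constant $\kappa$, the function $\Phi=U+\kappa E$ satisfies*
$$\dot\Phi\le d^\top w+K\eta^2-E. \tag{7}$$

*Proof.* Both $\dot y$ and $g-y$ are $O(\eta)$. Hence $\dot e=(\mathcal A+o(1))e+O(\eta)$, where $\mathcal A$ is block triangular with Hurwitz diagonal blocks $A_j(b)$ and $-\alpha_cI$. A quadratic Lyapunov function for $\mathcal A$ provides $E$. Also $\hat d-d=O(\eta+\sqrt E)$.

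The coefficients of $U$ are smooth in $g$. Lemma 1, (2) and (4) therefore give
$$\dot U=d^\top(\rho-\rho^0)+O(\eta^2+\eta|\rho|).$$
For $\rho'=\rho^0+w$, optimality of $\rho$ gives $\hat d^\top(\rho-\rho')\le\frac12|\rho'|^2-\frac12|\rho|^2$. Thus
$$\dot U\le d^\top w-\tfrac12|\rho|^2+K(\eta+\sqrt E)(\eta+|\rho|),$$
and Young's inequality completes the proof. ∎

The active set of the QP plays no role in this estimate. One admissible $w$ at each state is enough.

## 4. Trapping and Slipping

This section shows that the cone (3) separates the two behaviors.

**Theorem 1 (Friction law).** *Let Assumption 1 hold and let $b$ be simple.*

*(i) If $\nabla C(b)\in\operatorname{int}\mathcal F(b)$ and $J<\infty$, then $b$ traps. With linear rates the convergence is exponential, and solutions starting at $z_r\in\mathcal X$, with $r$ near $b$, have $|b'-r|\le K\eta(r)$.*

*(ii) If $\nabla C(b)\notin\mathcal F(b)$, then $b$ slips, for all rates.*

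*(iii) In case (ii) there is $\alpha_0>0$, independent of the rates, with the following property. If $\limsup_{x\downarrow0}\alpha_\eta(x)/x<\alpha_0$, then some neighborhood of $z_b$ is left by every maximal solution that starts in it and in $\mathcal X$.*

*Proof.* **(i)** There is $\epsilon>0$ such that, near $z_b$,
$$|Y|\le\epsilon\eta\ \text{ and }\ M\le\epsilon\eta^2\quad\Longrightarrow\quad |m|\ge\epsilon\eta\ \text{ and }\ |\bar m-\bar d|\ge\epsilon. \tag{8}$$
Otherwise Lemma 2(ii) would give a nonzero vector of $\partial\mathcal F(b)$ that is a nonnegative multiple of $\nabla C(b)$.

Put $\theta(x)=\min\{x,\ \alpha_\eta(x),\ \alpha_S(\epsilon x^2)/x\}$. Since $J<\infty$, the function $x/\theta(x)$ is integrable at zero. Since $x\theta(x)$ is increasing,
$$\int_0^r\frac{x\,dx}{\theta(x)}\ge\frac{1}{r\theta(r)}\int_0^r x^2dx=\frac{r^2}{3\theta(r)} .$$
Hence $\eta^2=o(\theta(\eta))$.

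Fix a small $\epsilon_1>0$ and choose $w$ as follows.

- If the premise of (8) holds, take $w=\epsilon_1\theta(\eta)(\bar m-\bar d)$. Then $\bar m^\top w=-\bar d^\top w=\frac12\epsilon_1\theta(\eta)|\bar m-\bar d|^2$, so $m^\top w\ge c\,\eta\theta(\eta)$.
- Otherwise $Y^\top QY+\alpha_S(M)\ge c\,\eta\theta(\eta)$, with $c$ independent of $\epsilon_1$. Take $w=-\epsilon_1\theta(\eta)\bar d$, for which $|m^\top w|\le K\epsilon_1\eta\theta(\eta)$.

In both cases (6) holds, because $\theta\le\alpha_\eta$ and $\eta^3=o(\eta\theta(\eta))$. In both cases $d^\top w\le-c\,\theta(\eta)$. By (7),
$$\dot\Phi\le-c\,(\theta(\eta)+E). \tag{9}$$

Lemma 1 gives $\|\xi\|_P\le\eta/\gamma+O(\eta^2)$, and therefore
$$U\ge\eta\big(s(d)-\|\zeta(d)\|_P/\gamma\big)-K\eta^2\ge c\eta .$$
Thus $\Phi\asymp\eta+E$, and $\max\{\eta,E\}\ge c_1\Phi$ for some $c_1>0$. If $\eta\ge c_1\Phi$, monotonicity of $x\theta(x)$ and $\eta\le K\Phi$ give $\theta(\eta)\ge c\,\theta(c_1\Phi)$. If $E\ge c_1\Phi$, then $E\ge\theta(c_1\Phi)$. So $\dot\Phi\le-c\,\theta(c_1\Phi)$. For as long as the solution stays near $z_b$,
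$$\int|\dot y|\,dt\le K\int\Phi\,dt\le K\int_0^{\Phi(0)}\frac{x\,dx}{\theta(c_1x)}. \tag{10}$$

The right side tends to zero as $z(0)\to z_b$. Moreover $|z-z_y|=O(\eta+\sqrt E)=O(\sqrt\Phi)$. Solutions starting close enough to $z_b$ therefore never leave a prescribed neighborhood. By (10), $\Phi\to0$ and $y$ converges to some $b'$. Hence $\eta(b')=0$ and $z\to z_{b'}$.

With linear rates, $\theta$ is linear and $\Phi$ decays exponentially. At $z_r$ we have $E=0$ and $\Phi=O(\eta(r))$, so (10) bounds $|b'-r|$.

**(ii)** Separate $\nabla C(b)$ from $\mathcal F(b)$ by a linear functional, and add a small multiple of $s$. This gives a unit vector $\omega$ with $\nabla C(b)^\top\omega<0$ and $a^\top\omega>0$ on $\mathcal F(b)\setminus\{0\}$. In particular $n^\top\omega>0$.

By Lemma 2(ii), there is $\epsilon>0$ such that near $z_b$ either $m^\top\omega\ge\epsilon\eta$ or $|Y|\ge\epsilon\eta$. For small $\epsilon_1$, the vector $w=\epsilon_1\eta\,\omega$ then satisfies (6) even without the terms $\alpha_\eta$ and $\alpha_S$. Therefore
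$$\dot\Phi\le-c(\eta+E),\qquad |\Phi|\le K(\eta+E). \tag{11}$$
Here $c$ and $K$ do not depend on the rates, although the neighborhood may. With $\alpha_0=c/K$ we get $\dot\Phi\le-\alpha_0|\Phi|$. Since $\Phi$ is bounded, any solution on which it becomes negative must leave the neighborhood.

Because $\nabla C(b)\notin\mathcal F(b)$, there is $\hat\xi$ with $\|\hat\xi\|_P<1/\gamma$ and $\zeta(d)^\top P\hat\xi>s(d)$ at $b$. Take $g$ close to $b$ with $\eta>0$, and set $\xi=\eta\hat\xi$ and $e=0$. These states lie in $\mathcal X$, approach $z_b$, and have $\Phi<0$.

**(iii)** A solution that stays forever has $\Phi\ge0$ throughout. Then (11) gives
$$c\int_t^\infty\eta\,dt'\le\Phi(t)\le\Phi(0)\exp(-\alpha_0t).$$
On a small enough neighborhood, however, (1) gives $\eta(t)\ge\eta(0)\exp(-\alpha t)$ for some $\alpha<\alpha_0$. These bounds are incompatible for large $t$. ∎

**Corollary 1 (Loss of attractivity).** *Let Assumption 1 hold, $p\ge2$ and $J<\infty$. Suppose the minimizer $r^\star$ is unique and simple, with $\nabla C(r^\star)\ne0$. Then all boundary points near $r^\star$ trap. Every neighborhood of $z_{r^\star}$ contains an open subset of $\mathcal X$, which includes rest states $z_r$, from which all solutions converge to nonoptimal points.*

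*Proof.* The KKT condition makes $\nabla C(r^\star)$ a positive multiple of $n$. The inequality in (3) is thus strict for $a=\nabla C(b)$ at $b=r^\star$, and by continuity at nearby boundary points. Since $p\ge2$, these include points $b\ne r^\star$. Apply Theorem 1(i) at such a $b$, with a closed neighborhood of $z_b$ that excludes $z_{r^\star}$. ∎

**Remark 1 (Independence of tuning).** The cone does not involve $k_g,\alpha_c,\alpha_\eta$ or $\alpha_S$. It is also unchanged when $A$ is multiplied by a positive constant, so time-scale separation does not shrink it. For $\dot y=-k(y-g)$ with $V=\frac12|y-g|^2$, it is the circular cone of half-angle $45^\circ$ about $n$, for every $k>0$.

**Remark 2 (Relation to the theorems of [1]).** At $z_b$ the DSM row degenerates to $0^\top\rho+0\ge0$. If $b$ is not a KKT point, the QP returns a nonzero velocity there, in agreement with [1, Theorem 1]. Trajectories can still converge to such states because the QP solution is discontinuous at them. The multiplier of the degenerate row is not unique, so the strong regularity assumed in [1, Theorem 2] fails. That theorem is thus not contradicted, but it does not cover boundary optima.

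## 5. Optimality Recovery by Slow Barrier Rates

This section shows that the condition $J<\infty$ is sharp. Let $\mathcal X_a\subset\mathcal X$ be the set of states with a common reference $g_i=g$.

**Assumption 2 (Convexity and small gain).** The cost $C$ is strongly convex, the $\eta_{ik}$ are concave, and $\mathcal S$ is compact with a strictly feasible point. The set $\mathcal X_a$ is bounded, and on it
$$W_i\ge\underline w|\xi_i|^2,\qquad |\nabla_{g_i}V_i|\le v_0|\xi_i|,\qquad |\nabla c_i(y_i)-\nabla c_i(g)|\le\ell|\xi_i|,$$
for positive constants with $k_g\ell v_0<\underline w$.

**Theorem 2 (Integral test for exactness).** *Let Assumptions 1 and 2 hold, and let $r^\star$ be the minimizer.*

*(i) If $J=\infty$, every maximal solution from $\mathcal X_a$ remains in $\mathcal X_a$ and converges to $z_{r^\star}$. If also $r^\star\in\partial\mathcal S$, then $\int_0^\infty|g-r^\star|\,dt=\infty$.*

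*(ii) Suppose $p\ge2$, $r^\star$ is simple, and $\nabla C(r^\star)\ne0$. Then all maximal solutions from $\mathcal X_a$ converge to $z_{r^\star}$ if and only if $J=\infty$.*

*Proof.* Part (ii) follows from (i) and Corollary 1, so we prove (i). On $\mathcal X_a$ the velocity $\rho=0$ is strictly feasible. As in Section 3.1, solutions exist for all time and remain in $\mathcal X_a$.

We first show that $\phi=\min_{i,k}\eta_{ik}(g)$ is not integrable. Suppose the first term of $J$ diverges. By comparison, $\phi$ dominates the solution of $\dot x=-\alpha_\eta(x)$ with $x(0)=\phi(0)$, and
$$\int_0^\infty x\,dt=\int_0^{\phi(0)}\frac{x\,dx}{\alpha_\eta(x)}=\infty .$$
If the second term diverges, the same comparison shows that $\min_{i,k}\sqrt{M_{ik}}$ is not integrable, and $M_{ik}\le\Gamma_{ik}\le K\eta_{ik}^2$. Here Lemma 1 is applied to each constraint separately. Its proof does not use simplicity, and it is uniform by compactness. For $r^\star\in\partial\mathcal S$ we have $\phi\le K|g-r^\star|$, which proves the last claim of (i).

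Next we use a composite Lyapunov function of the kind found in [7, 10]. Let
$$\mathcal V=\frac{k_g}{N}\Big(C(g)+\frac{\ell}{v_0}\sum_iV_i\Big),\qquad X^2=\frac1N\sum_i|\xi_i|^2 .$$
For any feasible $\rho'$, the projection inequality $(\rho+\hat d)^\top(\rho'-\rho)\ge0$ gives
$$\dot{\mathcal V}\le-|\rho|^2+2k_g\ell X|\rho|-\frac{k_g\ell\underline w}{v_0}X^2+(\hat d+\rho)^\top\rho' .$$
The quadratic form is negative definite by the small-gain condition. Since $|\hat d-d|\le k_g\ell X$,
$$\dot{\mathcal V}\le-c(|\rho|^2+X^2)+d^\top\rho'+K|\rho'|^2. \tag{12}$$
Taking $\rho'=0$ and applying Barbalat's lemma gives $X\to0$. Hence $C(g)$ converges to some $C_\infty$.

Suppose $C_\infty>C(r^\star)$. Choose a strictly feasible $r$ with $C(r)<C_\infty$. We claim that $\rho'=\epsilon\phi\,(r-g)$ is feasible for a small constant $\epsilon>0$. Fix a small threshold $\eta_0>0$.

- If $\eta_{ik}(g)\le\eta_0$, concavity gives $\nabla\eta_{ik}^\top(r-g)\ge c$, so the reference row holds. By Lemma 1 and $\phi\le\eta_{ik}$, the DSM row is at least
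$$\epsilon\phi\,(c\,\eta_{ik}-K|\xi_i|)+\underline w|\xi_i|^2\ge c\,\epsilon\phi\,\eta_{ik}-K\epsilon^2\phi^2\ge0 .$$
- If $\eta_{ik}(g)>\eta_0$, then $V_i+M_{ik}=\Gamma_{ik}\ge c$. Both $\alpha_\eta(\eta_{ik})$ and $W_i+\alpha_S(M_{ik})$ are then bounded away from zero, so both rows hold.

For large $t$, convexity gives $d^\top(r-g)\le-c$. After reducing $\epsilon$, (12) yields $\dot{\mathcal V}\le-c\phi$. This is impossible, because $\mathcal V$ is bounded below and $\phi$ is not integrable. Thus $C_\infty=C(r^\star)$ and $z\to z_{r^\star}$. ∎

For instance, $\alpha_\eta(x)=x^2$ restores exact convergence. In the setting of part (ii), no choice of the two rates gives exponential convergence to $r^\star$ from all of $\mathcal X_a$.

## 6. Shared Constraints and Energy Lyapunov Functions

The example of [1] falls outside Theorem 1 for two reasons. All agents carry the same constraints, and they use the PD layer
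$$\dot y=v,\qquad \dot v=-K_p(y-g)-K_dv,\qquad V=\tfrac12\|y-g\|_{K_p}^2+\tfrac12|v|^2, \tag{13}$$
with symmetric $K_p,K_d\succ0$. Its Lyapunov function is not strict. For (13),
$$Q=\operatorname{diag}(0,K_d),\qquad \gamma^2=n^\top K_p^{-1}n,\qquad \zeta=(-K_p^{-1}K_du,\ u).$$
We still have $P\succ0$, $A$ Hurwitz, and $\zeta^\top Q\zeta>0$ for $u\ne0$. These are the only consequences of strictness used in Section 3, so Lemmas 1–3 remain valid. The cone is
$$\mathcal F(b)=\Big\{sn-K_du:\ n^\top u=0,\ \ \gamma s\ge\sqrt{u^\top(I+K_dK_p^{-1}K_d)u}\Big\}. \tag{14}$$

**Theorem 3 (Shared constraints and PD layers).** *Let the rates be linear. Let Assumption 1 hold, except that agents may use (13). Suppose the constraints vanishing at $b\in\mathcal S$ are copies of one function $\eta$, held by a set $\mathcal I$ of agents with identical $F,h,\chi^\star,V$. Then Theorem 1(i) and (ii) hold on the invariant set where the agents in $\mathcal I$ have a common reference.*

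*Proof.* Let $1\in\mathcal I$. In both cases $\nabla C(b)\notin\partial\mathcal F(b)$. The velocity $\rho=0$ remains strictly feasible. The agents in $\mathcal I$ receive the same reference and $A$ is Hurwitz. Hence a suitable norm $\Delta=O(\eta)$ of $(\chi_i-\chi_1)_{i\in\mathcal I}$ satisfies $\dot\Delta\le-c\Delta$ almost everywhere.

*Step 1: normalized states.* As $z\to z_b$, the ratio $\xi/\eta$ approaches the compact set $\Xi=\{\|\hat\xi\|_P\le1/\gamma\}$. On $\Xi$, evaluate $m,Y,U,\rho^0$ and the quadratic part of $M$ with $\eta=1$ and coefficients frozen at $b$. Call a point of $\Xi$ *blocked* if
$$Y^\top QY=0,\qquad M=0,\qquad m=\beta d\ \text{ for some }\beta\ge0 .$$

At an unblocked point there is $\hat w$ with $d^\top\hat w<0$ that satisfies both normalized rows of (6) strictly. Take a small multiple of $-d$ if $Y^\top QY+\alpha_S(M)>0$, and of $\bar m-\bar d$ otherwise. The DSM rows of the other agents in $\mathcal I$ differ from that of agent 1 by $O(\eta\Delta+\eta^3)$. So $w=\eta\hat w$ is admissible when $z$ is near $z_b$, $\xi/\eta$ is near that point, and $\Delta/\eta$ is small.

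Let $\mathcal O$ be any open set containing the blocked points. Compactness and Lemma 3 give $c_2>0$ such that
$$\dot U\le-c_2\eta+KE\qquad\text{if }\xi/\eta\notin\mathcal O\text{ and }\Delta/\eta\text{ is small.} \tag{15}$$
A blocked point has $Y\ne0$, since otherwise $m\in\partial\mathcal F(b)\setminus\{0\}$ as in Lemma 2(ii). For a strict layer there are thus no blocked points. In that case take $\mathcal O=\emptyset$ and $T=0$, and go to Step 4.

*Step 2: blocked points of (13).* By (5), a blocked point has $Y=(\tau K_p^{-1}n,0)$ with $\tau\neq0$. Hence
$$n^\top v=0,\qquad \dot v=-\tau n. \tag{16}$$
Put $\xi^\circ=-\gamma^{-2}(K_p^{-1}n,0)$ and $\xi^d=\zeta(d)-\gamma^2s(d)\xi^\circ$. Then $\xi^d\neq0$, because $\Pi^\top P\xi^d=d$. A blocked point equals $\xi^\circ+\beta\xi^d$, and the condition $M=0$ becomes
$$\beta\,\big(\beta\|\xi^d\|_P^2-2U(\xi^\circ)\big)=0 .$$
So the blocked points are $\xi^\circ$, where $\tau<0$, and at most one other, which requires $U(\xi^\circ)>0$.

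At $\xi^\circ$, (4) gives $\rho^0=0$. Near this point, the feasible velocity $0$ corresponds to $w=-\rho^0$ with $|w|/\eta$ as small as desired. At the other blocked point $m\ne0$, and any sufficiently small positive multiple of $m$ is strictly admissible. Combining this with (15), for every $\iota>0$,
$$\dot U\le\iota\eta+KE\qquad\text{if }z\text{ is near }z_b\text{ and }\Delta/\eta\text{ is small.} \tag{17}$$

*Step 3: a cross term.* Let $q=\eta(y)$. Its normalized value is $1-\gamma^2\xi^{\circ\top}P\hat\xi$, which vanishes on $\Xi$ only at $\xi^\circ$. If there are two blocked points, then $\varrho=\sqrt{U^2+q^2}\asymp\eta$, and $q/\varrho$ takes different values at them. Let $\psi$ be a smooth function of $q/\varrho$ that equals $\operatorname{sign}\tau$ at both. If there is only one, let $\psi=-1$.

With $n$ frozen at $b$, put $T=\psi\,n^\top v=O(\eta)$. Since $\dot q=O(\eta)$, there is $K_1$ with
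$$\dot T\le D+K_1|\dot U|,\qquad D=\psi\,n^\top\dot v+K_1|n^\top v|=O(\eta).$$
By (16), we can choose $\mathcal O$ so that $D\le-c_3\eta$ when $\xi/\eta\in\mathcal O$. This fixes $c_2$ in (15). Take any $\epsilon>0$ with $\epsilon K_1\le\frac12$ and $\epsilon|D|\le c_2\eta/4$, and then take $\iota=\epsilon c_3/3$ in (17). We have
$$\dot U+\epsilon\dot T\le\dot U+\tfrac12|\dot U|+\epsilon D .$$
The right side increases with $\dot U$. Using (15) outside $\mathcal O$ and (17) inside, it is at most $-c\eta+KE$ whenever $\Delta/\eta$ is small.

*Step 4: conclusion.* If instead $\Delta\ge c\eta$, the trial velocity $0$ gives $\dot U\le K(\eta+E)\le K(\Delta+E)$. In all cases, therefore,
$$\dot U+\epsilon\dot T\le-c\eta+K(E+\Delta).$$
For large $\kappa$, the function $\Phi=U+\epsilon T+\kappa(E+\Delta)$ satisfies (11).

We may take $\epsilon$ as small as we wish. In case (i) we then have $\Phi\asymp\eta+E$, and the argument following (9) applies with $\theta(x)=x$. In case (ii), use the earlier initial states, modified so that $\chi_i=\chi_1$ for $i\in\mathcal I$. They have $\Delta=0$ and $E=O(\eta^2)$, and hence $\Phi<0$. ∎

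For $K_p=k_pI$ and $K_d=k_dI$, the cone (14) is Coulomb's cone $|a_{\rm tan}|\le\mu\,a_{\rm nor}$, with friction coefficient
$$\mu=\frac{k_d}{\sqrt{k_d^2+k_p}} .$$

## 7. The Five-Vehicle Example

In [1, Section 8], five vehicles with the common closed loop (13) minimize $c_i(r)=\frac12|r-(2.5,2.5)|^2$ over a regular hexagon. The optimum $r^\star$ lies on the face joining $(2,0)$ to $(1,\sqrt3)$. This face has inward normal $n=-(\sqrt3/2,\,1/2)$ and tangent $\sigma=(-1/2,\,\sqrt3/2)$.

The points of the open face are $b=r^\star+x\sigma$ with $|x+\frac54(\sqrt3-1)|<1$, or approximately $-1.915<x<0.085$. At these points
$$\nabla C(b)=5(\lambda n+x\sigma),\qquad \lambda=\tfrac14(5+\sqrt3).$$
Theorem 3 applies to agreed references, for all positive governor gains and linear rates.

**Isotropic gains.** For $K_p=K_d=4I$ we have $\mu=2/\sqrt5$. A point traps if $|x|<2\lambda/\sqrt5\approx1.505$ and slips if $|x|$ is larger. The trapping points make up about 79.5% of the face.

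**Anisotropic gains.** For $K_p=\operatorname{diag}(1,8)$ and $K_d=\operatorname{diag}(3,5)$, decomposing $\lambda n+x\sigma$ as in (14) gives
$$u=-\tfrac29x\sigma,\qquad s=\lambda+\tfrac{\sqrt3}{9}x,\qquad \gamma^2=\tfrac{25}{32},\qquad \|\zeta\|_P^2=\tfrac{179}{32}|u|^2 .$$
The trapping condition is
$$\lambda+\tfrac{\sqrt3}{9}x>\tfrac{2\sqrt{179}}{45}|x| .$$
It holds for $-2.13<x<4.18$, so every point of the open face traps. Vehicles released together at rest, close enough to a point of the face near $(2,0)$, stop at a distance greater than $1.9$ from the optimum.

These conclusions concern initial states near the face. They are compatible with the convergent runs reported in [1], which start far from it.

## 8. Conclusion and Future Work

Matching equilibria with KKT points does not ensure that a DSM-governed gradient flow reaches a boundary optimum. Near a single active constraint, the flow with linear barrier rates obeys a friction law whose cone is fixed by the linearized tracking layer and its Lyapunov function. Under the hypotheses of Theorem 2(ii), slower rates restore exactness precisely when $J=\infty$, at the price of a non-integrable error.

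The friction law does not cover corners, constraints shared by agents with different tracking layers or different references, or gradients on the surface of the cone. These cases, and the size of the trapping basins away from the boundary, remain open.

## References

[1] Z. Shangguan, W. Xiao, B. Yang, X. Guan. Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems. arXiv:2607.02192, 2026.

[2] A. Allibhoy, J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automatic Control* 69(6), 2024.

[3] G. Delimpaltadakis, P. Mestres, J. Cortés, W. P. M. H. Heemels. Safe feedback optimization through control barrier functions. arXiv:2602.09928, 2026.

[4] E. Garone, M. M. Nicotra. Explicit reference governor for constrained nonlinear systems. *IEEE Trans. Automatic Control* 61(5), 2016.

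[5] M. M. Nicotra, E. Garone. The explicit reference governor: a general framework for the closed-form control of constrained nonlinear systems. *IEEE Control Systems Magazine* 38(4), 2018.

[6] V. Freire, M. M. Nicotra. Using dynamic safety margins as control barrier functions. arXiv:2404.01445.

[7] S. Nakano, E. Garone, G. Notomista. Optimization-free constrained control with guaranteed recursive feasibility: a CBF-based reference governor approach. arXiv:2604.04001, 2026.

[8] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Research and Development* 16, 1972.

[9] S. Adly, H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optimization* 30(3), 2020.

[10] A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler. Timescale separation in autonomous optimization. *IEEE Trans. Automatic Control* 66(2), 2021.
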